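\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Ad}{\mathcal{A}_{\delta}}
\newcommand{\Bd}{\mathcal{B}_{\delta}}

\begin{document}

\title{A Short Proof of the Incremental Input State Stability of Gated Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marino, Pacchierotti and Robuffo Giordano stated that a Gated Graph Neural Network (GGNN) is incrementally input-to-state stable ($\delta$ISS) whenever an explicit function $\Ad$ of its weights satisfies $\Ad\le1$. We give a short proof, consisting of one derivative with respect to the state and one elementary lemma on the hyperbolic tangent. The setting is that of the original proof: inputs and initial states lie in the unit cube, the support factor in $\Ad$ bounds the block row $[I,S,\dots,S^K]$, and a mismatch between graphs counts as an input. Our argument includes the case $\Ad=1$, where the original estimate is undefined and convergence need not be exponential. In the same setting it also yields the ISS criterion and the extensions to deep networks and to bounded delays.
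\end{abstract}

\begin{IEEEkeywords}
distributed control, graph neural network, incremental stability
\end{IEEEkeywords}

\section{INTRODUCTION}
\IEEEPARstart{T}{eams} of autonomous agents usually have to coordinate through messages exchanged with a few neighbors~\cite{olfati}. Graph Neural Networks (GNNs) respect this constraint by construction, and have therefore been used to learn distributed controllers~\cite{gama}. Their gated recurrent version, the GGNN~\cite{ruiz}, also gives each agent a memory. The controller is then a dynamical system, and one needs to know that it forgets its initialization and reacts mildly to small changes in its inputs.

These requirements are expressed by input-to-state stability (ISS)~\cite{jiang} and by its incremental form, $\delta$ISS~\cite{angeli}. Bonassi et al.~\cite{bonassi} found weight inequalities that guarantee both for gated recurrent units, and De Carli et al.~\cite{decarli} recently treated chaos-free networks. For GGNNs, the main result of Marino et al.~\cite[Theorem~2]{marino} is the $\delta$ISS criterion $\Ad\le1$, restated in~\cite[Theorem~1]{lgtc}.

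The proof in~\cite{marino} subtracts two updates in which the state, the input and the graph all differ. It splits the difference into four terms, splits the filter differences again, collects three coefficients, and sums a geometric series. The final bound contains $(1-\Ad)^{-1}$, so that argument establishes the criterion only for $\Ad<1$. The $\delta$ISS proof in~\cite{decarli} has the same pattern and assumes a strict inequality.

This paper proves the criterion for $\Ad\le1$, under the assumptions of Sect.~\ref{one}, from two observations. First, the three terms of $\Ad$ bound the three terms of a single product rule, taken in the state alone. The input and the graph need no computation, because any finite Lipschitz constant in these variables will do, and compactness supplies one. Second, undoing the hyperbolic tangent stretches a distance $d$ to at least $d+d^3/12$. Hence two trajectories that are far apart were farther apart at each earlier step, which limits how long they can have been running. The four-term expansion, the comparison of filters on different graphs, the bound on the input gate and the geometric series all disappear, and equality needs no separate treatment.

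Both observations have precedents. Combining a Jacobian bound with a Lipschitz constant in the input is standard in contraction theory~\cite{davydov}, and is applied to a continuous-time graph network in~\cite{lgtc}. Mayer~\cite{mayer} used the weak contraction of $\tanh$ to show that ungated echo state networks with largest singular value one forget their initial state under a common input. A cube-root response of critical recurrent networks is described in~\cite{chandra}. Our backward induction is a variant of the usual ISS Lyapunov argument~\cite{jiang}. The criterion itself belongs to~\cite{marino}; our contribution is the shorter proof and its coverage of $\Ad=1$.

Section~\ref{prelim} fixes the model, and Sect.~\ref{one} states the one-layer results. Sections~\ref{deep} and~\ref{delay} treat depth and delays, Sect.~\ref{examples} gives two analytic examples, and Sect.~\ref{concl} concludes. The proofs are in the Appendix. The complete proof of the main theorem consists of its parts~A and~C.

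\section{PRELIMINARIES}
\label{prelim}
Consider $N$ agents whose communication graph is described by a support matrix $S\in\mathbb{R}^{N\times N}$, possibly time-varying. A graph signal is a matrix with one row per agent and one column per feature. We write $|x|$ for the largest absolute entry of a signal or bias, and $\|\cdot\|$ for the induced $\infty$-norm (largest absolute row sum) of a support or weight matrix. Both are denoted $\|\cdot\|_\infty$ in~\cite{marino}, where the unit ball for signals is the cube.

\subsection{Graph Filters}
For a block row $P=[P_0,\dots,P_K]$ of $N\times N$ matrices and weights $H=[H_0,\dots,H_K]^T$, put
\[
H_P(x)=\sum_{k=0}^K P_k\,x\,H_k .
\]
The usual graph filter is obtained for $P=S_K\triangleq[I,S,\dots,S^K]$. The rows of $H$ are the columns of the $H_k$, so the entries of every $xH_k$ are at most $\|H\|\,|x|$ in absolute value. Each entry of $H_P(x)$ combines such entries with coefficients from one row of $P$. Thus
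\begin{equation}
|H_P(x)|\le\|P\|\,\|H\|\,|x|.
\label{filter}
\end{equation}

\subsection{Gated Graph Neural Network}
A GGNN layer with state $x\in\mathbb{R}^{N\times F}$ and input $u\in\mathbb{R}^{N\times G}$ evolves by
\begin{equation}
\begin{cases}
\hat q=\sigma(\hat A_P(x)+\hat B_P(u)+\hat b)\\
\tilde q=\sigma(\tilde A_P(x)+\tilde B_P(u)+\tilde b)\\
z=\hat q\circ A_P(x)+\tilde q\circ B_P(u)+b\\
x^+=\tanh z,
\end{cases}
\label{system}
\end{equation}
with $P=S_K(t)$ at time $t$. Here $\circ$ is the entrywise product, and $\tanh$ and $\sigma(y)=1/(1+e^{-y})$ act entrywise. Recall that $0<\sigma<1$ and $0<\sigma'\le1/4$. Every update lands in the cube $\mathcal{X}=[-1,1]^{N\times F}$.

\subsection{Incremental Input State Stability}
We use the standard comparison classes $\mathcal{K}_\infty$ and $\mathcal{KL}$~\cite{jiang}. Trajectories are always subject to Assumptions~\ref{a1} and~\ref{a2} below.

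\begin{definition}[ISS]
The layer is ISS if, for some $\beta\in\mathcal{KL}$ and $\gamma_u,\gamma_b\in\mathcal{K}_\infty$, every trajectory obeys
\[
|x(t)|\le\beta(|x(0)|,t)+\gamma_u(\sup\nolimits_k|u(k)|)+\gamma_b(|b|)
\]
for all $t\ge0$.
\end{definition}

As in the proof in~\cite{marino}, two trajectories may run on different graphs, and the graph is regarded as part of the input. Put $v=(u,P)$ and $\|v\|=\max\{|u|,\|P\|\}$, and for two trajectories define
\[
d_t=|x_1(t)-x_2(t)|,\qquad w=\sup\nolimits_k\|v_1(k)-v_2(k)\|.
\]
On a common sequence of graphs, $w=\sup_k|u_1(k)-u_2(k)|$.

\begin{definition}[$\delta$ISS]
The layer is $\delta$ISS if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}_\infty$, every pair of trajectories obeys $d_t\le\beta(d_0,t)+\gamma(w)$ for all $t\ge0$.
\end{definition}

\section{ONE-LAYER GGNN STABILITY}
\label{one}
We work under the following two hypotheses.

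\begin{assumption}
\label{a1}
$x(0)\in\mathcal{X}$, and $|u(t)|\le1$ for all $t$.
\end{assumption}

\begin{assumption}
\label{a2}
There is a constant $s$ such that $\|S_K(t)\|\le s$ for all admissible graphs and all $t$.
\end{assumption}

If $\|S(t)\|\le\bar s$, one may take $s=1+\bar s+\dots+\bar s^K$. By~\eqref{filter}, whenever $|x|,|u|\le1$ and $\|P\|\le s$,
\begin{equation}
|\hat q|\le\sigma_{\hat q}\triangleq\sigma\big(s\|\hat A\|+s\|\hat B\|+|\hat b|\big).
\label{gate}
\end{equation}

\begin{theorem}
\label{iss}
Under Assumptions~\ref{a1} and~\ref{a2}, the layer~\eqref{system} is ISS if $\mathcal{A}\triangleq\sigma_{\hat q}\,s\|A\|\le1$.
\end{theorem}
\noindent See Appendix~B. The main result is the incremental one.

\begin{theorem}
\label{main}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and suppose that
\[
\Ad\triangleq\sigma_{\hat q}\,s\|A\|+\tfrac14s^2\|\hat A\|\|A\|+\tfrac14s^2\|\tilde A\|\|B\|\le1 .
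\]
Then the layer~\eqref{system} is $\delta$ISS. More precisely, there is $L>0$ such that every pair of trajectories satisfies
\begin{equation}
d_t\le\Big(\frac{12\,d_0}{t+1}\Big)^{1/3}+(12Lw)^{1/3},\qquad t\ge0.
\label{bound}
\end{equation}
\end{theorem}
\noindent The proof is in Appendix~C.

\begin{remark}
The statement in~\cite{marino} prints $\|\bar S\|_\infty$ in place of $s$. Its proof uses a bound on $S_K$, and the authors' restatement~\cite[eq.~(7)]{lgtc} displays that bound, as we do. With a bound on $S$ alone the criterion would be false (Sect.~\ref{ex2}).
\end{remark}

\begin{remark}
\label{constants}
The proof does not need the value of $L$, but it is easily recovered. Define $\sigma_{\tilde q}$ as in~\eqref{gate}, with tildes. The product rule of Appendix~C, applied to $u$, bounds the derivative of $z$ in $u$ by
\[
\Bd=\sigma_{\tilde q}\,s\|B\|+\tfrac14s^2\|\hat B\|\|A\|+\tfrac14s^2\|\tilde B\|\|B\|.
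\]
By~\eqref{filter}, an increment $E$ of $P$ gives the same bound on each filter as an increment of size $\|E\|/s$ in its signal. So $L=\Bd+(\Ad+\Bd)/s$ works for every $N$, and $L=\Bd$ suffices on a common sequence of graphs.
\end{remark}

\begin{remark}
If $\Ad<1$, the exponential estimate of~\cite{marino} is also retained. As $\tanh$ is $1$-Lipschitz, \eqref{lip} below gives $d_{t+1}\le\Ad d_t+Lw$, whence $d_t\le\Ad^t d_0+Lw/(1-\Ad)$.
\end{remark}

\section{DEEP GGNN STABILITY}
\label{deep}
A deep GGNN consists of $M$ layers~\eqref{system} on the same graph, each with its own weights, connected by
\[
u^1(t)=u(t),\qquad u^{i+1}(t)=x^i(t+1).
\]
We measure the stacked state, and the stacked bias $b$, by the largest norm among the layers. Assumption~\ref{a1} is imposed on $u$ and on all initial states; the inner inputs then satisfy it automatically. The criteria of~\cite[Theorems~3 and~4]{marino} follow, again with equality allowed.

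\begin{theorem}
\label{deepiss}
Under Assumptions~\ref{a1} and~\ref{a2}, the deep GGNN is ISS if each layer satisfies $\mathcal{A}\le1$.
\end{theorem}

\begin{theorem}
\label{deepdiss}
Under Assumptions~\ref{a1} and~\ref{a2}, the deep GGNN is $\delta$ISS if each layer satisfies $\Ad\le1$.
\end{theorem}
\noindent One induction, in Appendix~D, proves both.

\section{GGNN STABILITY UNDER COMMUNICATION DELAY}
\label{delay}
Suppose that each filter of a layer, acting on $x$ or on $u$, is replaced by one of the form
\[
\sum_{k=0}^K P_k(t)\,x(t-\tau_k)\,H_k,
\]
with fixed integer delays $0\le\tau_k\le m$. This includes the unit-delayed filters of~\cite{gama,marino}, for which $P_k(t)=S(t)\cdots S(t-k+1)$. For those, $\|S(t)\|\le\bar s$ again gives $\|P(t)\|\le1+\bar s+\dots+\bar s^K$. The supremum defining $w$ now includes the inputs from time $-m$ on.

\begin{theorem}
\label{delayed}
Suppose that $x(-m),\dots,x(0)\in\mathcal{X}$, that $|u(t)|\le1$ and $\|P(t)\|\le s$ throughout, and that $\Ad\le1$. Then the delayed layer satisfies~\eqref{bound} with $d_0$ replaced by $\max_{-m\le k\le0}d_k$ and, on the right-hand side, $t$ replaced by $t/(m+1)$. In particular, it is $\delta$ISS with respect to its initial history.
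\end{theorem}
\noindent The proof is in Appendix~E.

\section{VALIDATION EXAMPLES}
\label{examples}
In both examples $F=G=1$ and all unspecified weights and biases vanish. Both gates, and $\sigma_{\hat q}$, then equal $1/2$.

\subsection{Boundary Example}
Take $N=1$, $K=0$, $s=1$ and $A_0=B_0=2$. Then $\Ad=\Bd=1$ and $x^+=\tanh(x+u)$. For $u=0$ and $x(0)\ne0$, we have $x(t)\to0$ and $x(t+1)/x(t)\to1$. Convergence is not exponential, so no sharpening of a geometric estimate could prove Theorem~\ref{main} in full.

For small $\xi>0$, the constant inputs $\pm(\artanh\xi-\xi)$ have equilibria $\pm\xi$. For this pair, $d_t=2\xi$ and $w=\frac23\xi^3+O(\xi^5)$, so $d_t^3/(12w)\to1$ as $\xi\to0$. With $L=\Bd=1$, the gain $(12Lw)^{1/3}$ is thus asymptotically attained. We do not claim that the time decay in~\eqref{bound} is optimal.

\subsection{Support Bound Example}
\label{ex2}
Take $N=2$, $K=1$ and $A_0=A_1=3/2$, and let $S$ be the adjacency matrix of a single edge. Using $\|S\|=1$ in place of $s=\|S_K\|=2$ would give $\Ad=3/4$. However, states with both entries equal to $\xi$ evolve by $\xi^+=\tanh(3\xi/2)$, which has three fixed points. This layer is not $\delta$ISS.

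\section{CONCLUSIONS}
\label{concl}
For unit-bounded signals and uniformly bounded $S_K$, the $\delta$ISS criterion of~\cite{marino} follows from one product rule and the cubic term of $\artanh$. The argument covers the whole stated range $\Ad\le1$, and extends to deep and delayed networks. The criterion remains only sufficient, and it concerns the network itself rather than its closed loop with the agents.

\appendices
\section*{Appendix}

\subsection*{A. A lemma on the hyperbolic tangent}
\begin{lemma}
\label{lem}
For $j=1,2$, let $x_j(0)\in\mathcal{X}$ and $x_j(k+1)=\tanh z_j(k)$, and put $d_k=|x_1(k)-x_2(k)|$. If $c\ge0$ and $|z_1(k)-z_2(k)|\le d_k+c$ for all $k\ge0$, then
\[
\frac{d_t^3}{12}\le\frac{d_0}{t+1}+c\qquad\text{for all }t\ge0.
\]
\end{lemma}
\begin{proof}
Since $\artanh'y=1/(1-y^2)\ge1+y^2$, the increment of $\artanh$ over a subinterval of $(-1,1)$ of length $d$ is at least $\int_{-d/2}^{d/2}(1+y^2)\,dy=d+d^3/12$. Applying this to an entry that attains $d_{k+1}$ gives
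\begin{equation}
d_{k+1}+d_{k+1}^3/12\le d_k+c.
\label{rec}
\end{equation}
Fix $t$ and put $\varepsilon=d_t^3/12-c$; we may assume $\varepsilon>0$. By~\eqref{rec}, $d_{k+1}\ge d_t$ implies $d_k\ge d_{k+1}+\varepsilon$. Going back from time $t$, we obtain $d_0\ge d_t+t\varepsilon$. Finally, $d_t\le2$ gives $d_t\ge d_t^3/12\ge\varepsilon$, so $d_0\ge(t+1)\varepsilon$.
\end{proof}

\subsection*{B. Proof of Theorem~\ref{iss}}
By~\eqref{filter} and~\eqref{gate}, $|z|\le\mathcal{A}|x|+c$ with $c=s\|B\|\sup_k|u(k)|+|b|$. Apply Lemma~\ref{lem} with $x_2=z_2=0$ and take cube roots, using their subadditivity. \qed

\subsection*{C. Proof of Theorem~\ref{main}}
Regard $z$ in~\eqref{system} as a smooth function of $x$ and $v=(u,P)$ on the compact convex set $|x|\le1$, $|u|\le1$, $\|P\|\le s$. Its derivative in $v$ is bounded there by some $L>0$. Its derivative in $x$, in the direction $h$, is
\[
\hat q\circ A_P(h)+\hat q'\circ\hat A_P(h)\circ A_P(x)+\tilde q'\circ\tilde A_P(h)\circ B_P(u),
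\]
where the entries of $\hat q'$ and $\tilde q'$ are values of $\sigma'$, hence lie in $(0,1/4]$. By~\eqref{filter} and~\eqref{gate}, these three terms are bounded by $|h|$ times the three terms of $\Ad$. The mean value inequality gives
\begin{equation}
|z(x_1,v_1)-z(x_2,v_2)|\le\Ad|x_1-x_2|+L\|v_1-v_2\|.
\label{lip}
\end{equation}
As $\Ad\le1$, Lemma~\ref{lem} applies with $c=Lw$. Taking cube roots yields~\eqref{bound}, whose two terms are of class $\mathcal{KL}$ and $\mathcal{K}_\infty$. \qed

\subsection*{D. Proof of Theorems~\ref{deepiss} and~\ref{deepdiss}}
We use the time-halving device familiar from ISS cascades~\cite{sontag}. For Theorem~\ref{deepdiss}, let $d_t^i=|x_1^i(t)-x_2^i(t)|$ and keep $w$ as before. For Theorem~\ref{deepiss}, let $d_t^i=|x^i(t)|$ and $w=\sup_k|u(k)|+\max_i|b^i|$. In both cases put
\[
r=\max_i d_0^i,\qquad \rho_t=\frac{r}{t+1}+w,
\]
and let $\lesssim$ denote inequality up to a constant depending only on the network and on $s$. We show that $d_t^i\lesssim\rho_t^{a_i}$ with $a_i=3\cdot9^{-i}$. Since $d_t^i\le2$, we may assume $w\le1$, and then $\rho_t\le3$.

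Appendices~B and~C give the case $i=1$. Assume the claim for layer $i$, and write $a=a_i$. The same one-layer estimates, applied to layer $i+1$ from time $\tau\le t$ on, give
\[
(d_t^{i+1})^3\lesssim\frac{d_\tau^{i+1}}{t-\tau+1}+\rho_\tau^{a},
\]
because $w+\sup_{k>\tau}d_k^i\lesssim\rho_\tau^a$. The choice $\tau=0$ shows that $d_k^{i+1}\lesssim\rho_0^{a/3}$ for all $k$. Now choose $\tau=\lfloor t/2\rfloor$. Then $t-\tau+1\ge(t+1)/2$ and $\rho_\tau\le2\rho_t$. Since also $\rho_0\le(t+1)\rho_t$,
\[
(d_t^{i+1})^3\lesssim\frac{\rho_0^{a/3}}{t+1}+\rho_t^a\lesssim\rho_t^{a/3}.
\]
This completes the induction. Therefore
\[
\max_i d_t^i\lesssim\rho_t^{a_M}\le\Big(\frac{r}{t+1}\Big)^{a_M}+w^{a_M},
\]
which proves both theorems. \qed

\subsection*{E. Proof of Theorem~\ref{delayed}}
Inequality~\eqref{filter} holds for delayed filters when $|x|$ is the maximum over the window $[t-m,t]$. Appendix~C therefore applies with the windows of states and inputs as variables, and~\eqref{rec} becomes
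\[
d_{k+1}+d_{k+1}^3/12\le\max_{k-m\le l\le k}d_l+Lw.
\]
Suppose that $\varepsilon=d_t^3/12-Lw>0$. From any time $k\ge1$ with $d_k\ge d_t$, we can step back by between $1$ and $m+1$ time units and increase $d$ by at least $\varepsilon$. Starting from $t$, we reach $[-m,0]$ after at least $t/(m+1)$ such steps. As $d_t\ge\varepsilon$,
\[
\max_{-m\le k\le0}d_k\ge\Big(1+\frac{t}{m+1}\Big)\varepsilon .
\]
This is trivially true for $\varepsilon\le0$ as well. Rearranging and taking cube roots gives the claim. \qed

\begin{thebibliography}{99}
\bibitem{olfati} R. Olfati-Saber, J. A. Fax, and R. M. Murray, ``Consensus and cooperation in networked multi-agent systems,'' \emph{Proc. IEEE}, vol.~95, no.~1, 2007.
\bibitem{gama} F. Gama, Q. Li, E. Tolstaya, A. Prorok, and A. Ribeiro, ``Synthesizing decentralized controllers with graph neural networks and imitation learning,'' arXiv:2012.14906.
\bibitem{ruiz} L. Ruiz, F. Gama, and A. Ribeiro, ``Gated graph recurrent neural networks,'' arXiv:2002.01038, 2020.
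\bibitem{jiang} Z.-P. Jiang and Y. Wang, ``Input-to-state stability for discrete-time nonlinear systems,'' \emph{Automatica}, vol.~37, no.~6, 2001.
\bibitem{angeli} D. Angeli, ``A Lyapunov approach to incremental stability properties,'' \emph{IEEE Trans. Autom. Control}, vol.~47, no.~3, 2002.
\bibitem{bonassi} F. Bonassi, M. Farina, and R. Scattolini, ``On the stability properties of Gated Recurrent Units neural networks,'' \emph{Syst. Control Lett.}, 2021, arXiv:2011.06806.
\bibitem{decarli} S. De Carli, D. Previtali, M. Mazzoleni, and F. Previdi, ``Chaos-free networks are stable recurrent neural networks,'' \emph{IEEE Control Syst. Lett.}, vol.~10, 2026, arXiv:2603.14106.
\bibitem{marino} A. Marino, C. Pacchierotti, and P. Robuffo Giordano, ``Input state stability of gated graph neural networks,'' arXiv:2305.19235, 2023.
\bibitem{lgtc} A. Marino, C. Pacchierotti, and P. Robuffo Giordano, ``Liquid-graph time-constant network for multi-agent systems control,'' arXiv:2404.13982, 2024.
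\bibitem{davydov} A. Davydov and F. Bullo, ``Perspectives on contractivity in control, optimization, and learning,'' arXiv:2404.11707, 2024.
\bibitem{mayer} N. M. Mayer, ``Echo state condition at the critical point,'' \emph{Entropy}, vol.~19, no.~1, art.~3, 2017.
\bibitem{chandra} A. Chandra and M. O. Magnasco, ``On the dynamics of convolutional recurrent neural networks near their critical point,'' arXiv:2405.13854, 2024.
\bibitem{sontag} E. D. Sontag, ``Smooth stabilization implies coprime factorization,'' \emph{IEEE Trans. Autom. Control}, vol.~34, no.~4, 1989.
\end{thebibliography}

\end{document}
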